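# Sum-of-squares certificates for the absence of risk parity, with degree governed by the number of shortable assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive sum-of-squares (SOS) lower bound for the least-squares risk parity problem certifies that no feasible portfolio has equal risk contributions. We ask at which degree this certificate is guaranteed to appear. For $n$ assets, the theory of finite varieties gives degree $2n$. We show that the relevant parameter is instead the number $k$ of assets that may be sold short. Degree $2^{k+1}+2$ suffices for every $n$, every positive definite covariance matrix and every polytope of constraints, however narrowly parity fails. In particular, the lowest level of the hierarchy decides the long-only case. For $k\ge1$, degree $O(k\log^2(n/\lambda))$ also suffices, where $\lambda$ is the least eigenvalue of the correlation matrix. For weakly correlated assets, degree $2k+4$ suffices. The second bound is optimal up to the logarithmic factor, and the third to within one level of the hierarchy.

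**Keywords:** Risk parity, sum of squares, quartic optimization, Positivstellensatz, degree bounds, short selling.

## 1 Introduction

In a risk parity portfolio every asset accounts for the same share of the variance. Let $\Sigma\succ0$ be the covariance matrix of $n\ge2$ assets, let $x$ be the vector of weights, and put

$$y=\Sigma x,\qquad \theta=\tfrac1n x^T\Sigma x,\qquad r_i=x_iy_i-\theta .$$

Risk parity means $r_1=\dots=r_n=0$. Constraints on the weights may rule this out, which leads to the least-squares problem [3, 4]

$$F^*=\min_{x\in\mathcal X}F(x),\qquad F=\sum_{i=1}^n r_i^2,\qquad \mathcal X=\{x:\ e(x)=1,\ g_l(x)\ge0\ \ \forall l\}. \tag{1.1}$$

Here $e(x)=\sum_i x_i$, the $g_l$ are finitely many linear forms, and $\mathcal X$ is nonempty and bounded. Bounds $a_i\le x_i\le b_i$ correspond to the forms $x_i-a_ie$ and $b_ie-x_i$.

Problem (1.1) is nonconvex, so a local method that stops at a positive value does not show that parity is unattainable. Bai and Scheinberg [3] propose to settle this by an SOS relaxation [12, 19]. For even $d\ge4$, let $Q_d$ be the cone of polynomials

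$$\sigma_0+\sum_l\sigma_lg_l+h\cdot(e-1),$$

where the $\sigma_l$ are SOS and each term has degree at most $d$. Define

$$\gamma_d=\sup\{\gamma:\ F-\gamma\in Q_d\}.$$

Let $\bar\gamma_d$ be the bound obtained when products of distinct $g_l$ are also allowed, as in Schmüdgen's theorem. Then $0\le\gamma_d\le\bar\gamma_d\le F^*$. We call the degree $d$ *conclusive* for an instance if $F^*>0$ implies $\gamma_d>0$. At a conclusive degree, $\gamma_d=0$ holds exactly when $\mathcal X$ contains a risk parity portfolio.

**Example 1.1.** For a five-asset instance with $0.05\le x_i\le0.35$, the SOS bound computed in [3] is $16.0344$, so parity is unattainable. Now widen the box until it almost contains the parity portfolio. Then $F^*$ tends to zero. Must the degree increase for the bound to stay positive? Must it increase when more assets are added?

To our knowledge, these questions have not been studied. The effective Positivstellensätze, from [18] to the recent bounds in [20, 21], give degrees that diverge as $F^*\to0$. The finite convergence bound in [9] depends on the dimension and on quantitative optimality conditions. The closest results that are free of such parameters concern finite varieties [8, 14]. Their method shows that degree $2n$ is conclusive (Proposition 2.1), which corresponds to a semidefinite program of exponential size.

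Our main contribution is to replace $n$ by the number of shortable assets. Suppose that $x_j\ge0$ on $\mathcal X$ for all $j>k$. We prove that each of the following degrees is conclusive:

- $2^{k+1}+2$, with no further assumption (Theorem 3.1);
- $O(k\log^2(n/\lambda))$ for $k\ge1$, where $\lambda$ is the least eigenvalue of the correlation matrix (Theorem 4.1);
- $2k+4$, if the absolute correlations of each asset with the others sum to at most $1/6$ (Theorem 4.2).

None of these bounds depends on $F^*$ or on the coefficients of the constraints. For long-only portfolios, degree 4 is conclusive, so both questions in Example 1.1 have a negative answer. Conversely, even for uncorrelated assets, degree $2k$ can fail on a polytope, and for odd $k$ degree $k-1$ can fail on a box (Theorem 5.1).

The existence of a feasible parity portfolio can also be examined by solving $2^k$ convex problems, one in each orthant. Our results show that the generic relaxation benefits from this hidden convexity without any reformulation. They concern the sign of $\gamma_d$; we do not claim that $\gamma_d=F^*$.

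Section 2 restates the question in terms of linear functionals. Section 3 proves the bound that is independent of the data, and Section 4 the two bounds that are linear in $k$. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Reduction to linear functionals

### 2.1 Notations and preliminaries

We write $|x|$ for the Euclidean norm and $\|A\|$ for the spectral norm. Passing to the variables $\sqrt{\Sigma_{ii}}\,x_i$ changes neither $F$ nor the bounds. From now on we therefore assume that $\Sigma$ has unit diagonal, and we let $e$ be any linear form with positive coefficients.

Let $\mathcal K=\mathbb R_+\mathcal X$, and let $\mathcal K^*$ be the cone of linear forms that are nonnegative on $\mathcal K$. By Farkas' lemma, $\mathcal K^*$ is generated by $e$ and the $g_l$. Since $\mathcal K$ is closed, $p\in\mathcal K$ if and only if $g(p)\ge0$ for all $g\in\mathcal K^*$.

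We recall a standard construction [4, 16]. For $s\in\{\pm1\}^n$, the strictly convex function $\frac12x^T\Sigma x-\sum_i\log(s_ix_i)$ has a unique minimizer $p^s$ in the open orthant with signs $s$. It satisfies

$$p^s_i(\Sigma p^s)_i=1,\qquad i=1,\dots,n. \tag{2.1}$$

Let $\mathcal S=\{s:\ s_j=1\text{ for }j>k\}$ and $N=|\mathcal S|=2^k$.

### 2.2 Admissible functionals

Let $m\ge1$. A nonzero linear functional $L$ on the forms of degree $2m+1$ is *admissible of order $m$* if

$$L(gf^2)\ge0\quad\text{for all }g\in\mathcal K^*\text{ and all forms }f\text{ of degree }m, \tag{2.2}$$

and $L$ vanishes on all multiples of $r_1,\dots,r_n$.

**Lemma 2.1.** *Let $L$ satisfy (2.2), and let $f$ be a form of degree $m-t$, where $t\ge0$. If $L(e^{2t+1}f^2)=0$, then $L$ vanishes on all multiples of $f$.*

*Proof.* Let $t=0$. For any linear form $\ell$ we have $ce\pm\ell\in\mathcal K^*$ when $c$ is large. The two positive semidefinite forms $h\mapsto L((ce\pm\ell)h^2)$ vanish at $f$, because their sum does. So $f$ lies in both kernels, and $L(\ell fh)=0$ for all forms $h$ of degree $m$.

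Now let $t\ge1$. By the first case, $L$ vanishes on the multiples of $e^tf$. In particular $L(e^{2t-1}(x_if)^2)=0$ for all $i$. By induction, $L$ vanishes on the multiples of each $x_if$, and hence on those of $f$. □

**Lemma 2.2.** *If $\gamma_{2m+2}=0$, then an admissible functional of order $m$ exists.*

*Proof.* Let $\mathcal C$ be the convex cone of forms $h$ of degree $2m+1$ such that $h+cF\in Q_{2m+2}$ for some $c>0$. If $-e^{2m+1}\in\mathcal C$, then $F-1/c\in Q_{2m+2}$, contrary to the assumption. So $\mathcal C$ is not the whole space, and some nonzero $L$ is nonnegative on it. Since $F$ is SOS, $\mathcal C$ contains the forms $gf^2$ in (2.2).

If $m\ge2$, then $-e^{2m-3}r_i^2\in\mathcal C$. Together with (2.2) this gives $L(e^{2m-3}r_i^2)=0$, and Lemma 2.1 applies to $r_i$. If $m=1$, then $e\ell^2+cr_i\ell\in\mathcal C$ for every linear form $\ell$ and every real $c$, because $\ell^2+cr_i\ell+c^2r_i^2/4$ is a square. Hence $L(r_i\ell)=0$. □

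To show that degree $2m+2$ is conclusive, it is thus enough to produce a feasible parity portfolio from any admissible functional of order $m$.

**Lemma 2.3.** *Let $L$ be admissible of order $m$. If $m\ge2$, then $h\mapsto L(\theta h)$ is admissible of order $m-1$. If $k<n$, then $L(x_n^{2m+1})>0$.*

*Proof.* Lemma 2.1 with $f=1$ gives $L(e^{2m+1})>0$. Since $\theta-ce^2$ is SOS for small $c>0$,

$$L(\theta e^{2m-1})>0. \tag{2.3}$$

So $L(\theta\,\cdot)$ is nonzero, and the first claim follows because $\theta$ is SOS.

Let $k<n$, so that $x_n\in\mathcal K^*$, and suppose that $L(x_n^{2m+1})=0$. The Cauchy–Schwarz inequality gives $L(x_n\theta^m)=L(x_n\cdot x_n^m y_n^m)=0$. For each form $f$ of degree $m$, the form $\theta^m-cf^2$ is SOS for small $c>0$. Hence $L(x_nf^2)=0$ for all such $f$, and $L$ vanishes on all multiples of $x_n$. Then $L(\theta e^{2m-1})=L(x_ny_ne^{2m-1})=0$, which contradicts (2.3). □

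### 2.3 The bound given by finite varieties

The following argument adapts that of [8, 14].

**Proposition 2.1.** *Degree $2n$ is conclusive.*

*Proof.* Suppose that $x\in\mathbb C^n$ satisfies $x_iy_i=0$ for all $i$. If $T$ is its support, then $\Sigma_{TT}x_T=0$, so $x=0$. The projective zero set of $r_1,\dots,r_{n-1}$ therefore misses the hypersurface $\theta=0$, and so it is finite. By Bézout's theorem it consists of the $2^{n-1}$ points given by (2.1), each of them simple. These quadrics thus generate the ideal of the points, whose Hilbert function equals $2^{n-1}$ from degree $n-1$ on.

Consequently an admissible functional of order $n-1$ has the form $L(h)=\sum_pc_ph(p)$, and each point $p$ has a Lagrange form of degree $n-1$. Inserting that form in (2.2) gives $g(c_pp)\ge0$ for all $g\in\mathcal K^*$. For any $c_p\ne0$, a multiple of $p$ is then a feasible parity portfolio. □

For $k=n$, Proposition 2.1 implies all three of our upper bounds. We assume $k<n$ from now on.

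### 2.4 Recovering a portfolio

Setting $x_n=1$ identifies forms of degree $j$ with polynomials of degree at most $j$ in $x_1,\dots,x_{n-1}$. An admissible $L$ of order $m$ then becomes a functional on polynomials of degree at most $2m+1$ such that

$$L(1)>0,\qquad L(gf^2)\ge0\ \ (g\in\mathcal K^*,\ \deg f\le m),\qquad L(r_ih)=0\ \ (\deg h\le2m-1).$$

Taking $g=x_n$ shows that $\|f\|_L=L(f^2)^{1/2}$ is a seminorm on polynomials of degree at most $m$. For a vector $R$ of such polynomials we put $\|R\|_L^2=L(R^TR)$. Then $\|AR\|_L\le\|A\|\,\|R\|_L$ for every constant matrix $A$. For $s\in\mathcal S$ we write $\hat p^s=p^s/p^s_n$.

The next lemma is a form of the eigenvalue method for extracting solutions from moments [7].

**Lemma 2.4.** *Let $L$ be admissible of order $m$. Suppose that $p\in\mathbb R^n$ and a polynomial $f$ of degree at most $m-1$ satisfy $\|f\|_L>0$ and $\|(x_i-p_i)f\|_L=0$ for all $i$. Then $F^*=0$.*

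*Proof.* The condition for $i=n$ gives $p_n=1$. If $\deg h\le2$, then $h-h(p)=\sum_i(x_i-p_i)h_i$ with affine $h_i$. By the Cauchy–Schwarz inequality, $L(hf^2)=h(p)\|f\|_L^2$. Taking $h=r_i$ gives $r_i(p)=0$, and taking $h\in\mathcal K^*$ gives $p\in\mathcal K$. So $p/e(p)$ is a feasible parity portfolio. □

## 3 A degree bound that is independent of the data

### 3.1 A cubic identity

Uniqueness of the parity portfolio in an orthant is usually derived from the convexity of the logarithmic barrier. We replace that argument by a polynomial identity.

Fix $s\in\mathcal S$, write $p=p^s$, and let $\mu=p^T\Sigma x/n$. By (2.1) and the symmetry of $\Sigma$,

$$n\mu=\sum_i\frac{x_i}{p_i}=\sum_ip_iy_i,\qquad \theta-\mu^2=\frac1n(x-\mu p)^T\Sigma(x-\mu p). \tag{3.1}$$

Define the quadratic forms

$$\omega_{s,i}=\frac{(p_iy_i-\mu)^2+\theta-\mu^2}{|p_i|},\qquad i=1,\dots,n .$$

**Lemma 3.1.** *Each $\omega_{s,i}$ is positive semidefinite with kernel $\mathbb Rp^s$, and*

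$$\sum_{i=1}^ns_ix_i\,\omega_{s,i}=\sum_{i=1}^np^s_iy_i\,r_i. \tag{3.2}$$

*Proof.* By (3.1), $\theta-\mu^2$ is positive semidefinite with kernel $\mathbb Rp$. The form $p_iy_i-\mu$ also vanishes at $p$. This proves the first claim. The left side of (3.2) equals

$$\sum_i\frac{x_i}{p_i}\left(p_i^2y_i^2-2\mu p_iy_i+\theta\right)=\sum_ip_iy_i\,(x_iy_i)-n\mu\theta=\sum_ip_iy_i\,(x_iy_i-\theta).\qquad\square$$

**Example 3.1.** For $n=2$, $\Sigma=I$ and $s=(1,1)$, identity (3.2) reads $(x_1+x_2)(x_1-x_2)^2=(x_1-x_2)(x_1^2-x_2^2)$.

### 3.2 Combining the orthants

In the long-only case every term on the left of (3.2) is nonnegative on $\mathcal X$. With short selling, the terms with $i\le k$ have unknown signs. The usual way to remove a case distinction is to multiply certificates [15], which introduces products of constraints. Another option is to keep the cases separate [1], which changes the relaxation. We instead cancel the unknown signs by a linear combination with SOS coefficients.

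The coefficients come from the Markov chain tree theorem [2]. Give the arcs of a strongly connected digraph positive rates. Let $\pi_s$ be the sum, over all spanning trees directed towards $s$, of the product of the rates on the tree. Then $\pi$ satisfies the balance equations of the chain. These equations are polynomial identities in the rates, so they remain true when the rates are polynomials.

**Theorem 3.1.** *Degree $2^{k+1}+2$ is conclusive. In particular, if $\mathcal X\subseteq\mathbb R^n_+$, then $\gamma_4>0$ if and only if $\mathcal X$ contains no risk parity portfolio.*

*Proof.* Let $L$ be admissible of order $N=2^k$. For $s\in\mathcal S$ and $j\le k$, let $s^j$ be $s$ with its $j$th sign reversed. Give the arc $s\to s^j$ the rate $\omega_{s,j}$. The resulting $\pi_s$ are SOS forms of degree $2N-2$ (with $\pi_s=1$ when $k=0$), and

$$\sum_{j\le k}\left(\pi_s\omega_{s,j}-\pi_{s^j}\omega_{s^j,j}\right)=0,\qquad s\in\mathcal S .$$

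Fix $i\le k$ and add these equations over all $s$ with $s_i=1$. The terms with $j\ne i$ cancel in pairs, leaving

$$\sum_{s\in\mathcal S}s_i\pi_s\omega_{s,i}=0 . \tag{3.3}$$

Now multiply (3.2) by $\pi_s$, sum over $s$, and apply $L$. By (3.3),

$$\sum_{s\in\mathcal S}\sum_{j>k}L(x_j\pi_s\omega_{s,j})=0 .$$

Each term is nonnegative by (2.2), and hence zero. Setting $x_n=1$, we obtain $L(\pi_s\omega_{s,n})=0$.

A tree directed towards $s$ has exactly one arc leaving each $t\ne s$. So $\pi_s\omega_{s,n}$ is a nonempty sum of products, each of which has one factor $\omega_{t,\cdot}$ for every $t\in\mathcal S$. Let $\ell_t$ be any linear form vanishing at $p^t$. By Lemma 3.1, $\omega_{t,j}-c\ell_t^2$ is SOS for small $c>0$. Therefore $\pi_s\omega_{s,n}-c'\prod_t\ell_t^2$ is SOS for some $c'>0$, and

$$\Big\|\prod_{t\in\mathcal S}\ell_t\Big\|_L=0 . \tag{3.4}$$

List $\mathcal S$ as $t_1,\dots,t_N$. Let $j$ be the largest integer for which some product $f=\ell_{t_1}\cdots\ell_{t_j}$ of such forms has $\|f\|_L>0$. The empty product qualifies because $L(1)>0$, and $j<N$ by (3.4). Put $p=\hat p^{t_{j+1}}$. The form $x_i-p_ix_n$ vanishes at $p^{t_{j+1}}$, so maximality of $j$ gives $\|(x_i-p_i)f\|_L=0$ for all $i$. Lemma 2.4 now gives $F^*=0$. □

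## 4 Degree bounds that are linear in the number of shortable assets

### 4.1 General covariance matrices

The multipliers $\pi_s$ cancel the unknown signs exactly, at the cost of one factor per orthant. We now use multipliers with one factor per shortable asset, corrected by linear interpolation. The terms of the wrong sign no longer cancel, but they become small enough to be absorbed by the long-only terms. The error vanishes to second order at each $p^s$, which is why the degree does not depend on $F^*$.

Let $\lambda$ be the least eigenvalue of the correlation matrix $\Sigma$, and put

$$\kappa=n/\lambda\ge n,\qquad \epsilon=\kappa^{-14},\qquad J=\lceil14\log_2\kappa\rceil,\qquad D=2J(2J+1).$$

We have not optimized these constants.

**Lemma 4.1.** *For $s\in\mathcal S$ and all $i$, we have $\kappa^{-1}\le|\hat p^s_i|\le|\hat p^s|\le\kappa$ and*

$$\kappa^{-5}|x-x_n\hat p^s|^2\le\omega_{s,i}(x)\le\kappa^4|x|^2 . \tag{4.1}$$

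*Moreover, $\theta\cdot(\kappa^2x_n^2-|x|^2)$ is an SOS plus a multiple of $r_n$.*

*Proof.* Since $\Sigma$ has unit diagonal, $|x|^2/\kappa\le\theta\le|x|^2$ and $y_i^2\le n\theta$. At $p=p^s$ we have $\theta=1$ and $y_i=1/p_i$. Hence $\kappa^{-1/2}\le|p_i|\le|p|\le\kappa^{1/2}$, which gives the first claim.

Note that $(\kappa+1)^2\le\kappa^{7/2}$, because $\kappa\ge2$. Using $\mu^2\le\theta$, we get

$$|p_i|\,\omega_{s,i}\le(|p_iy_i|+\sqrt\theta)^2\le(\kappa+1)^2|x|^2,$$

and the upper bound follows. For the lower bound let $z=x-\mu p$. Then $\omega_{s,i}\ge\kappa^{-3/2}|z|^2$ by (3.1), while $|x-x_n\hat p^s|=|z-z_n\hat p^s|\le(\kappa+1)|z|$.

Finally, $\theta^2\equiv x_n^2y_n^2$ modulo $r_n$. Hence

$$\theta(\kappa^2x_n^2-|x|^2)\equiv\kappa(\kappa-n)\theta x_n^2+\kappa x_n^2(n\theta-y_n^2)+\theta(\kappa\theta-|x|^2),$$

and each term on the right is SOS. □

To separate signs we use the construction behind Newman's rational approximation of $|u|$ [17]. Let

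$$P(u)=\prod_{j=-J}^J(u+2^j)^{2J},\qquad \rho(u)=\frac{P(-u)}{P(u)} .$$

The polynomial $P$ has degree $D$.

**Lemma 4.2.** *On $[\epsilon,1/\epsilon]$ we have $|\rho|\le\epsilon$ and $|\rho'|\le\epsilon$.*

*Proof.* On this interval each ratio $(2^j-u)/(2^j+u)$ has modulus at most 1, and at least one has modulus at most $1/3$. The derivative of each ratio has modulus at most $1/(2u)\le2^{J-1}$. Thus $|\rho|\le9^{-J}$ and $|\rho'|\le2J\,3^{1-2J}(2J+1)2^{J-1}$. Since $J\ge14$, both bounds are at most $2^{-J}\le\epsilon$. □

Define a matrix indexed by $\mathcal S\times\mathcal S$ by

$$M_{st}=\prod_{i:\ s_i\ne t_i}\rho(|\hat p^t_i|).$$

The absolute row and column sums of $M-I$ are at most $(1+\epsilon)^k-1\le1/4$. Hence $\|M-I\|\le1/4$.

Fix $i\le k$, and split vectors in $\mathbb R^{\mathcal S}$ into the blocks $s_i=1$ and $s_i=-1$. For $u\in\mathbb R$ and $\zeta\in\mathbb R^{N/2}$, let

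$$\varphi(u,\zeta)=M^{-1}\begin{pmatrix}P(u)\zeta\\P(-u)\zeta\end{pmatrix}.$$

**Lemma 4.3.** *For all $u$ and $\zeta$, the vector $\varphi=\varphi(u,\zeta)$ satisfies*

$$\sum_{s:\ s_iu<0}|u|\,\varphi_s^2\le\kappa^{-12}\sum_{s\in\mathcal S}(u-\hat p_i^s)^2\varphi_s^2 . \tag{4.2}$$

*Proof.* If $s_iu<0$, then $(u-\hat p^s_i)^2\ge u^2+\kappa^{-2}$. This proves (4.2) term by term when $|u|\le\epsilon$ or $|u|\ge1/\epsilon$. It remains to treat $u\in[\epsilon,1/\epsilon]$, since the case of negative $u$ is the same with the blocks exchanged. In block form,

$$M=\begin{pmatrix}A_+&A_-\Gamma_-\\A_+\Gamma_+&A_-\end{pmatrix},\qquad \Gamma_\pm=\operatorname{diag}\big(\rho(|\hat p_i^t|)\big)_{t_i=\pm1},\qquad\|A_\pm-I\|\le\tfrac14 .$$

The lower block of $M\varphi$ is $\rho(u)$ times the upper block. Rearranging this relation gives

$$A_-\big(I-\rho(u)\Gamma_-\big)\varphi_-=A_+\big(\rho(u)I-\Gamma_+\big)\varphi_+ .$$

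Since $\frac43\cdot\frac54\cdot(1-\epsilon^2)^{-1}\le2$, Lemma 4.2 and the mean value theorem yield

$$|\varphi_-|^2\le4\epsilon^2\sum_{s:\ s_i=1}(u-\hat p^s_i)^2\varphi_s^2 .$$

Multiply by $u\le1/\epsilon$ and use $4\epsilon\le\kappa^{-12}$. □

Inequality (4.2) is quadratic in $\zeta$ and involves only one other variable. We can therefore use the following classical theorem (see [5]): *a nonnegative polynomial $G(u,\zeta)$ that is a quadratic form in $\zeta$, with coefficients depending on a single real variable $u$, is a sum of squares.*

**Theorem 4.1.** *Let $k\ge1$. Then degree $2kD+8=O(k\log^2(n/\lambda))$ is conclusive.*

*Proof.* Let $L_0$ be admissible of order $kD+3$. By Lemma 2.3, $L=L_0(\theta\,\cdot)$ is admissible of order $m=kD+2$. Set $x_n=1$. The last claim of Lemma 4.1 gives

$$L(|x|^2h^2)\le\kappa^2\|h\|_L^2\qquad\text{for }\deg h\le m-1. \tag{4.3}$$

Define vectors of polynomials of degree at most $kD$ by

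$$q_s=\prod_{i\le k}P(s_ix_i),\qquad f=M^{-1}q .$$

The polynomial $\sum_sq_s^2=\prod_{i\le k}(P(x_i)^2+P(-x_i)^2)$ is a positive constant plus an SOS. So $\|q\|_L>0$, and $\|f_s\|_L>0$ for some $s$. By Lemma 2.4, it suffices to show that all the numbers

$$T_i=\sum_{s\in\mathcal S}\|(x_i-\hat p_i^s)f_s\|_L^2,\qquad i=1,\dots,n,$$

are zero.

Fix $i\le k$. For independent vectors of variables $\zeta_1,\dots,\zeta_n$, let $\Phi_s=(\varphi_s(u,\zeta_l))_{l=1}^n$, and put

$$G=\sum_{s\in\mathcal S}\Big[s_iu\,\omega_{s,i}(\Phi_s)+\kappa^{-8}(u-\hat p_i^s)^2|\Phi_s|^2\Big].$$

The upper bound in (4.1), together with (4.2) for each $\zeta_l$, shows that $G\ge0$. Since $G$ is a quadratic form in $(\zeta_1,\dots,\zeta_n)$, it is SOS.

Substitute $u=x_i$, and let $\zeta_l$ be the vector with entries $x_l\prod_{j\le k,\,j\ne i}P(s_jx_j)$. Then $\Phi_s=f_sx$, and $G$ becomes an SOS in $x$ of degree at most $2m$. Applying $L$ and using (4.3), we find

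$$\sum_sL(s_ix_i\omega_{s,i}f_s^2)\ge-\kappa^{-6}T_i,\qquad i\le k. \tag{4.4}$$

Now multiply (3.2) by $f_s^2$, sum over $s$, and apply $L$. The right side vanishes. On the left, the terms with $i\le k$ are bounded by (4.4), and those with $k<i<n$ are nonnegative. By (4.1), the terms with $i=n$ contribute at least $\kappa^{-5}\sum_{l=1}^nT_l$. Hence

$$0\ge(\kappa^{-5}-\kappa^{-6})\sum_{l=1}^nT_l ,$$

and every $T_l$ is zero. □

### 4.2 Weakly correlated assets

For uncorrelated assets, the parity points with $x_n=1$ and $x_j>0$ for $j>k$ form a $k$-dimensional cube. On this cube the multilinear polynomials in $x_1,\dots,x_k$ are closed under multiplication by each variable. We show that under weak correlations the same property holds exactly, modulo polynomials of seminorm zero. This removes the logarithmic factor.

**Theorem 4.2.** *Suppose that the correlation matrix satisfies $\sum_{l\ne i}|\Sigma_{il}|\le1/6$ for all $i$. Then degree $2k+4$ is conclusive.*

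*Proof.* Let $L$ be admissible of order $m=k+1$, and set $x_n=1$. Write $y_i=x_i+\beta_i$, where $\beta_i=\sum_{l\ne i}\Sigma_{il}x_l$. Then

$$r_i-r_n=x_i^2+x_i\beta_i-1-\beta_n. \tag{4.5}$$

Let $q$ be the vector of monomials $q_\alpha=\prod_{i\in\alpha}x_i$, indexed by $\alpha\subseteq\{1,\dots,k\}$. For $i\le k$, define the matrix $E_i$ by $(E_iv)_\alpha=v_{\alpha\setminus\{i\}}$ if $i\in\alpha$, and $(E_iv)_\alpha=0$ otherwise. The matrices $E_i$, $E_iE_i^T$ and $E_i+E_i^T$ have norm 1. Checking each row with (4.5), we get

$$x_iq=(E_i+E_i^T)q+\beta_nE_iq-\beta_iE_iE_i^Tq+(r_i-r_n)E_iq. \tag{4.6}$$

*Step 1: candidate multiplication matrices.* Given $N\times N$ matrices $Z_1,\dots,Z_{n-1}$ of norm at most $1/2$, put

$$X_i=E_i+E_i^T+Z_i\ \ (i\le k),\qquad X_j=I+Z_j\ \ (k<j<n),\qquad X_n=I .$$

Let $B_i=\sum_{l\ne i}\Sigma_{il}X_l$, so that $\|B_i\|\le1/4$. Consider the equations

$$Z_i=E_iB_n-E_iE_i^TB_i\ \ (i\le k),\qquad Z_j=\tfrac12\left(B_n-B_j-B_jZ_j-Z_j^2\right)\ \ (k<j<n).$$

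Their right sides have norm at most $1/2$ and $7/16$, respectively. By Brouwer's theorem they have a solution, which we fix. For $k<j<n$, the matrix $Y_j=X_j+B_j$ then satisfies

$$Y_jX_j=I+B_n,\qquad\|Y_j-I\|=\tfrac12\|B_n+B_j-B_jZ_j-Z_j^2\|\le\tfrac7{16}. \tag{4.7}$$

*Step 2: the residuals vanish.* Let $R_i=x_iq-X_iq$ and $\tau=\max_i\|R_i\|_L$. Note that $R_n=0$. The vectors

$$V_i=\beta_iq-B_iq=\sum_{l\ne i}\Sigma_{il}R_l$$

satisfy $\|V_i\|_L\le\tau/6$.

For $i\le k$, equation (4.6) gives $R_i=E_iV_n-E_iE_i^TV_i+(r_i-r_n)E_iq$. The last term has degree at most $m$ and seminorm zero. Hence $\|R_i\|_L\le\tau/3$.

For $k<j<n$, let $W=R_j+V_j=y_jq-Y_jq$. By (4.5) and (4.7),

$$x_jW+Y_jR_j=x_jy_jq-Y_jX_jq=V_n+(r_j-r_n)q .$$

Substitute $R_j=W-V_j$, multiply by $W^T$, and apply $L$. This is permitted because all degrees are at most $2k+3=2m+1$. We obtain

$$L(x_jW^TW)+L(W^TY_jW)=L\big(W^T(Y_jV_j+V_n)\big).$$

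The first term is nonnegative because asset $j$ is long-only. By (4.7),

$$\tfrac9{16}\|W\|_L^2\le\left(\tfrac{23}{16}+1\right)\tfrac\tau6\,\|W\|_L .$$

Thus $\|W\|_L\le13\tau/18$ and $\|R_j\|_L\le8\tau/9$. Altogether $\tau\le8\tau/9$, so $\tau=0$.

*Step 3: a common eigenvector.* Let $H$ be the span of the $q_\alpha$. By Step 2, for each $f\in H$ there is $h\in H$ with $\|x_if-h\|_L=0$. If $\|f\|_L=0$, then $\|h\|_L^2=L(f\cdot x_ih)=0$. So multiplication by $x_i$ defines an operator on the quotient of $H$ by its elements of seminorm zero. This quotient is a nonzero Euclidean space, since $L(1)>0$.

The operators are self-adjoint. They commute, because $L(x_if\cdot x_jh)$ is symmetric in $i$ and $j$. They therefore have a common eigenvector, represented by a polynomial of degree at most $k=m-1$. Lemma 2.4 gives $F^*=0$. □

## 5 Lower bounds on the degree

We now show that linear growth in $k$ cannot be avoided, even if products of constraints are allowed. The instances are obtained by embedding two known hard problems on the cube.

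The first is the knapsack example of Grigoriev [6] and Laurent [13]; see also [10, Theorem 1.4 and Section 2.1]. Their result is that, for odd $k$, there is a linear functional $\mathbb E$ on polynomials of degree at most $k-1$ in $u_1,\dots,u_k$ such that $\mathbb E[1]=1$, $\mathbb E$ is nonnegative on squares, and $\mathbb E$ vanishes on the multiples of each $u_i^2-1$ and of $\sum_iu_i$. The second is the cube with all vertices cut off, which is studied in [11].

**Theorem 5.1.** *Let $n>k$. There are instances with diagonal covariance matrix and $F^*>0$ such that:*

1. *for odd $k\ge5$, the constraints are bounds on the weights and $\bar\gamma_{k-1}=0$;*
2. *for $k\ge3$, we have $\gamma_{2k}=0$ and $\bar\gamma_{2k-2}=0$.*

*Proof.* In each case we give a linear functional $\Lambda$ with $\Lambda(1)>0$ and $\Lambda(F)=0$ that is nonnegative on all certificates of the stated degree. Applying $\Lambda$ to $F-\gamma$ then gives $\gamma\le0$.

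1\. Take $\Sigma=I$, $e=\sum_ix_i$ and $c=1/(n-k)$. Impose $|x_i|\le2kc$ for $i\le k$ and $x_j=c$ for $j>k$. A feasible parity portfolio would have $x_i=\pm c$ and $\sum_{i\le k}x_i=0$. This is impossible because $k$ is odd.

Let $\Lambda(h)=\mathbb E[h(cu_1,\dots,cu_k,c,\dots,c)]$. This functional vanishes on $F$ and on the multiples of the equality constraints. It remains to check that

$$\mathbb E\Big[f^2\prod_{a=1}^j\Big(1\pm\frac{u_{i_a}}{2k}\Big)\Big]\ge0\qquad\text{if }j+2\deg f\le k-1. \tag{5.1}$$

A monomial $w$ of degree at most $j$ factors as $w_1w_2$, where $w_1f$ and $w_2f$ have degree at most $(k-1)/2$. The Cauchy–Schwarz inequality and the relations $u_i^2=1$ give

$$|\mathbb E[wf^2]|\le\mathbb E[f^2]. \tag{5.2}$$

So the left side of (5.1) is at least $\big(2-(1+\frac1{2k})^j\big)\mathbb E[f^2]\ge0$.

2\. In the rescaled variables take $\Sigma=I$ and $e=\sum_{i\le k}x_i+(k+1)\sum_{j>k}x_j$. Impose $x_j=x_n$ for $j>k$, and

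$$g_s=(k-\eta)x_n-\sum_{i\le k}s_ix_i\ge0,\qquad s\in\mathcal S,$$

where $0<\eta<1$. These constraints say that $\sum_{i\le k}|x_i|\le(k-\eta)x_n$. Hence $\mathcal X$ is nonempty and bounded, the last $n-k$ assets are long-only, and no parity portfolio is feasible.

For $t\in\mathcal S$ let $z^t=t/e(t)$, and put $\Lambda(h)=\sum_th(z^t)$. This functional is nonnegative on squares. It vanishes on $F$ and on the multiples of the equality constraints.

If $\deg f\le\delta\le k$, then $t\mapsto e(t)^\delta f(z^t)$ is a polynomial of degree at most $\delta$ on the $k$-dimensional cube. Such a polynomial either vanishes at every vertex or is nonzero at $2^{k-\delta}$ or more vertices. At $\eta=0$ we have $g_s(z^t)\ge0$, with equality only for $t=s$. So, for a product $G$ of fewer than $2^{k-\delta}$ of the $g_s$, the quadratic form $\Lambda(Gf^2)$ is positive definite on the space of vectors $(f(z^t))_t$. There are finitely many such forms, and they all remain positive definite for small $\eta>0$.

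For $\gamma_{2k}$ we need one factor and $\delta=k-1$. For $\bar\gamma_{2k-2}$ we need at most $2(k-\delta)-2<2^{k-\delta}$ factors. Both cases are covered. □

By Theorems 4.2 and 5.1, for $k\ge3$ the least degree that is conclusive for all weakly correlated instances is either $2k+2$ or $2k+4$.

The long-only statement of Theorem 3.1 does not extend to the group risk parity model of [3, 4], even with two groups.

**Example 5.1.** Let $\nu=n-1\ge5$ be odd, let $\Sigma=I$, and take the groups $\{1,\dots,\nu\}$ and $\{n\}$. The least-squares objective is $\frac12(\sum_{i\le\nu}x_i^2-x_n^2)^2$. Put $c=(\nu/2+\sqrt{\nu/2})^{-1}$, and impose $0\le x_i\le c$ for $i\le\nu$ and $x_n=c\sqrt{\nu/2}$. The budget constraint gives $\sum_{i\le\nu}x_i=c\nu/2$. Parity between the groups would force $\sum_{i\le\nu}x_i(c-x_i)=0$, so that each $x_i$ is $0$ or $c$. This is impossible for odd $\nu$.

Substitute $x_i=c(1+u_i)/2$ and apply the functional $\mathbb E$ in $\nu$ variables. It vanishes on the objective and on the multiples of the equality constraints. By (5.2) it is nonnegative on $Q_{n-2}$. Hence the SOS bound of degree $n-2$ is zero.

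## 6 Concluding remarks

We have shown that the degree at which an SOS relaxation detects the absence of risk parity is controlled by the number of assets that may be sold short. For long-only portfolios the first level of the hierarchy is a complete test, and for any fixed $k$ a fixed level is. The worst-case degree is linear in $k$ for weakly correlated assets. It is linear up to a factor $\log^2n$ whenever $1/\lambda$ is polynomially bounded in $n$.

One gap remains. Our only bound that is independent of both $n$ and $\Sigma$ is exponential in $k$, while the lower bounds are linear. We do not know whether degree $O(k)$ is conclusive for arbitrary covariance matrices.

## References

[1] Amir Ali Ahmadi, Sanjeeb Dash, Yixuan Hua, and Bartolomeo Stellato. Disjunctive sum of squares. *arXiv:2605.28674*, 2026.

[2] Venkat Anantharam and Pantelis Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2):189–192, 1989.

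[3] Xi Bai and Katya Scheinberg. Alternating direction methods for non convex optimization with applications to second-order least-squares and risk parity portfolio selection. Preprint, Lehigh University, 2015.

[4] Xi Bai, Katya Scheinberg, and Reha Tütüncü. Least-squares approach to risk parity in portfolio selection. *Quantitative Finance*, 16(3):357–376, 2016.

[5] Man-Duen Choi, Tsit-Yuen Lam, and Bruce Reznick. Real zeros of positive semidefinite forms. I. *Mathematische Zeitschrift*, 171:1–26, 1980.

[6] Dima Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10(2):139–154, 2001.

[7] Didier Henrion and Jean Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In *Positive Polynomials in Control*, pages 293–310. Springer, 2005.

[8] Zheng Hua and Zheng Qu. Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. *arXiv:2110.13766*, 2021.

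[9] Lei Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. *arXiv:2612.20930*, 2026.

[10] Dmitriy Kunisky and Cristopher Moore. The spectrum of the Grigoriev–Laurent pseudomoments. *arXiv:2203.05693*, 2022.

[11] Adam Kurpisz, Samuli Leppänen, and Monaldo Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Mathematics of Operations Research*, 42(1):135–143, 2017.

[12] Jean Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[13] Monique Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28(4):871–883, 2003.

[14] Monique Laurent. Semidefinite representations for finite varieties. *Mathematical Programming*, 109(1):1–26, 2007.

[15] Henri Lombardi, Daniel Perrucci, and Marie-Françoise Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert 17-th problem. *arXiv:1404.2338*, 2014.

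[16] Sébastien Maillard, Thierry Roncalli, and Jérôme Teïletche. The properties of equally weighted risk contribution portfolios. *The Journal of Portfolio Management*, 36(4):60–70, 2010.

[17] Donald Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11(1):11–14, 1964.

[18] Jiawang Nie and Markus Schweighofer. On the complexity of Putinar's Positivstellensatz. *Journal of Complexity*, 23(1):135–150, 2007.

[19] Pablo Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96(2):293–320, 2003.

[20] Alexander Taveira Blomenhofer, Sander Gribling, Didier Henrion, Milan Korda, Poornendu Kumar, Victor Magron, Lucas Slot, Luis Felipe Vargas, and Juan Vera. Optimal degree bounds for sum-of-squares representations. *arXiv:2610.24638*, 2026.

[21] Yuxiang Zhao and Ting Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. *arXiv:2610.26976*, 2026.
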